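# A QUADRATIC GAP FOR LARGE-UPDATE INTERIOR-POINT METHODS WITH BOUNDED OVERSHOOT

Claude

*Autonomous unpublished manuscript*

On a linear optimization problem with curvature integral $K$, an adaptive small-update method needs $O(1+K)$ iterations. We show that the large-update method of Peng, Roos and Terlaky can need about $K^2$. There are problems with $n$ variables and $K=\tilde O(n^{1/4})$ on which halving the duality gap takes it $\tilde\Omega(\sqrt n)$ steps. This holds for every barrier degree $q\ge1$, every update parameter $\theta\ge\frac12$, and all step sizes that keep the products $x_is_i$ below $\frac14\log n$ times their initial value along the trajectory. Conversely, one such step size rule needs only $\tilde O(q^2K^2)$ steps on every problem. Unrestricted exact line search is not covered.

## 1. Introduction

Primal-dual interior-point methods for Linear Optimization (LO) come in two kinds. Small-update methods keep close to the central path, whereas large-update methods aim at a distant point of it and take damped steps. For a long time the second kind had the worse iteration bound. Peng, Roos and Terlaky [11, 12] removed this difference, up to a logarithm, by means of a polynomial barrier function. Their comparison is between two worst cases. Here we compare the two kinds of methods on the same problem.

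### 1.1. Notation

Products, quotients and functions of vectors are taken coordinatewise. The all-one vector is $e$, the 2-norm is $\|\cdot\|$, and $v_{\min}$ is the smallest coordinate of $v$. Logarithms are natural unless a base is given. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

### 1.2. The gap on a given problem

Consider the problems

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

with $x,s\in\mathbb R^n$ and $n\ge2$. We assume that a strictly feasible pair $(x,s)$ exists. The central path consists of the feasible pairs $(x(\mu),s(\mu))$ with $x(\mu)s(\mu)=\mu e$. After scaling, $x(1)=s(1)=e$.

A *feasible direction* is a pair $(\Delta x,\Delta s)$ with $A\Delta x=0$ and $\Delta s$ in the range of $A^T$. A scalar function $r$ determines a unique feasible direction through

$$s\Delta x+x\Delta s=r(xs).\tag{1}$$

The direction of [11], with target $\mu$ and barrier degree $q$, is given by

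$$r(w)=\mu\,(w/\mu)^{\frac{1-q}2}-w .\tag{2}$$

The corresponding barrier function is

$$\Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \psi(t)=\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1},\qquad v=\sqrt{\frac{xs}\mu}.$$

We include the limit case $q=1$, which gives the classical Newton direction and the logarithmic barrier. The algorithm is as follows.

---

**Large-update algorithm of [11]**

**Input:** a degree $q\ge1$, a threshold $\tau\ge1$, an accuracy $\varepsilon>0$, and a fixed $\theta\in(0,1)$.

1. Put $x=s=e$ and $\mu=1$.
2. If $n\mu<\varepsilon$, stop. Otherwise replace $\mu$ by $(1-\theta)\mu$.
3. While $\Psi(v)\ge\tau$, solve (1)–(2), choose $\alpha>0$, and add $\alpha(\Delta x,\Delta s)$ to $(x,s)$.
4. Go to 2.

---

For $q>1$, $\tau=O(n)$ and a default step size, the algorithm needs $O(qn^{\frac{q+1}{2q}}\log\frac n\varepsilon)$ steps [11]. With $q=\frac12\log n$, this is within a factor $\log n$ of the small-update bound $O(\sqrt n\log\frac n\varepsilon)$.

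A small-update method that chooses its updates adaptively has a finer bound. Put

$$p_x=\frac{\mu x'(\mu)}{x(\mu)},\quad p_s=\frac{\mu s'(\mu)}{s(\mu)},\quad \kappa(\mu)=\sqrt{1+\|p_xp_s\|},\quad K(\mu)=\int_\mu^1\kappa(\nu)\,\frac{d\nu}\nu .\tag{3}$$

Up to a constant factor, $K(\mu)$ is $\log\frac1\mu$ plus the curvature integral of Sonnevend, Stoer and Zhao [13]. The predictor-corrector method of Mizuno, Todd and Ye [8] reaches the duality gap $n\mu$ in $O(1+K(\mu))$ iterations. This can be far fewer than $\sqrt n$.

Thus we ask: **does the polynomial barrier also close the gap problem by problem? That is, can the step sizes in the above algorithm be chosen so that about $K$ steps suffice?**

### 1.3. Aim of this paper

We answer this question for step sizes with *bounded overshoot*, which means that $xs\le\max\{2,\frac14\log n\}e$ along the whole polygonal trajectory. The default step size of [11] has this property when $\theta\ge\frac12$.

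For such step sizes the answer is negative, and the correct order is $K^2$.

- Theorem 6.1 gives problems with $K=\tilde O(n^{1/4})$ on which halving the duality gap takes $\tilde\Omega(\sqrt n)$ steps. The same problems serve for all $q\ge1$, all $\theta\ge\frac12$, all thresholds and all step sizes with bounded overshoot.
- Theorem 6.2 gives an explicit step size rule with bounded overshoot that needs $\tilde O(q^2K^2)$ steps on every problem, for fixed $\theta$ and $1\le\tau\le n$.

So, in terms of $K$, the classical direction and the direction with $q=\frac12\log n$ have the same exponent.

Earlier work does not appear to make this comparison. Other barrier functions were studied in [4], and Ai and Zhang [1] obtained the bound $O(\sqrt n\log\frac n\varepsilon)$ for a different large-update direction. These bounds are in terms of $n$. The curvature bounds in [9, 13, 16] concern narrow neighborhoods of the central path. The problem-dependent bounds in [3, 6] use layered least squares or trust region steps.

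Lower bounds are also known. Todd and Ye [14] proved one of order $n^{1/3}$, redundant Klee–Minty cubes give almost $\sqrt n$ [7, 10], and [2] gives an exponential bound over a very long range of $\mu$. Those examples are hard for methods in narrow neighborhoods too, so they do not separate the two kinds of methods. In our examples the central path is comparatively easy to follow, and the large-update method is slowed down by its own linearization errors.

Section 2 contains the preliminaries and explains the idea. Section 3 gives an estimate of $K$. The examples are defined in Section 4 and analyzed in Section 5. The two theorems follow in Section 6.

## 2. Preliminaries

### 2.1. The curvature integral

At a strictly feasible pair we write $\Delta_x=\Delta x/x$ and $\Delta_s=\Delta s/s$. Every feasible direction has $\Delta x^T\Delta s=0$, and hence

$$\|\sqrt{xs}\,\Delta_x\|^2+\|\sqrt{xs}\,\Delta_s\|^2=\|\sqrt{xs}\,(\Delta_x+\Delta_s)\|^2 .\tag{4}$$

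The next two lemmas are of a standard type (cf. [13, 16]). We prove them in the form needed later.

**Lemma 2.1.** *One has $\kappa\le\sqrt n$ and $\|p_x\|_\infty,\|p_s\|_\infty\le\frac32\kappa$. Moreover, for $0\le y<1$,*

$$\int_{(1-y)\nu}^{\nu}\kappa(\mu)\,\frac{d\mu}\mu\ \ge\ \frac13\min\{1,\,y\kappa(\nu)\}.$$

**Proof:** The vectors $p_x$ and $p_s$ are orthogonal and have sum $e$. Hence $\|p_xp_s\|\le n/2$. Since $(p_x-p_s)^2=e-4p_xp_s$, we also have $\|p_x-p_s\|_\infty\le2\kappa$. This gives the first assertions.

The vectors $\mu^2x''/x$ and $\mu^2s''/s$ are orthogonal and have sum $-2p_xp_s$. The derivative of $p_x$ with respect to $\log\mu$ is $p_xp_s+\mu^2x''/x$, so its norm is at most $3\kappa^2$. The derivative of $p_xp_s$ is this vector times $p_s-p_x$, so its norm is at most $6\kappa^3$. Therefore $1/\kappa$ is 3-Lipschitz in $\log\mu$. The integral is thus at least $\frac13\log(1+3y\kappa(\nu))$, which implies the claim. $\square$

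**Lemma 2.2.** *Let $(x,s)$ be strictly feasible with $\|xs/\nu-e\|\le\frac14$. If a feasible direction satisfies $\|\Delta_x+\Delta_s+\gamma e\|\le1$ for some $\gamma\ge0$, then*

$$\sqrt{1+\|\Delta_x\Delta_s\|}=O(1+\gamma\kappa(\nu)).$$

**Proof:** Put $\xi=x/x(\nu)$ and $\eta=\|\xi^{1/2}-\xi^{-1/2}\|$, so that $\xi^{-1/2}\le(1+\eta)e$. The orthogonality of $x-x(\nu)$ and $s-s(\nu)$ gives

$$\eta^2=\sum_i\frac{\xi_i-1}{\xi_i}\Big(\frac{x_is_i}\nu-1\Big)\le\frac{\eta(1+\eta)}4 .$$

Hence $\eta\le\frac13$ and $\|x(\nu)/x-e\|\le\frac49$. The same holds for $s$.

By Lemma 2.1, the vectors $\nu x'(\nu)/x$ and $\nu s'(\nu)/s$ therefore lie within distance $\kappa$ of $p_x$ and $p_s$, respectively. Applying (4) to $(\Delta x+\gamma\nu x'(\nu),\ \Delta s+\gamma\nu s'(\nu))$, we obtain

$$\|\Delta_x+\gamma p_x\|+\|\Delta_s+\gamma p_s\|=O(1+\gamma\kappa).$$

Now expand the product $\Delta_x\Delta_s$, and use $\|p_xp_s\|\le\kappa^2$ and the bounds on $\|p_x\|_\infty$ and $\|p_s\|_\infty$. $\square$

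### 2.2. The adaptive small-update method

An iteration of the predictor-corrector method starts at a pair with $\|xs/\nu-e\|\le\frac14$, where $\nu=x^Ts/n$. It moves along (1) with $r(w)=-w$ until this proximity reaches $\frac12$. One centering step then restores the bound $\frac14$ without changing the duality gap [8].

**Proposition 2.3** (cf. [13, 16]). *The predictor-corrector method reaches $x^Ts\le n\mu$ in $O(1+K(\mu))$ iterations.*

**Proof:** A predictor step of size $\alpha$ turns $\nu$ into $(1-\alpha)\nu$, and $xs$ into $xs\,((1-\alpha)e+\alpha^2\Delta_x\Delta_s)$. Lemma 2.2 with $\gamma=1$ shows that $\alpha=\Omega(1/\kappa(\nu))$. By Lemma 2.1, each iteration except the last covers a part $\Omega(1)$ of the integral $K(\mu)$. $\square$

### 2.3. Two observations

These observations motivate the construction. Of this subsection, only identity (5) is used in the proofs.

#### 2.3.1. First observation

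Consider one product $w=x_is_i$, and let $\beta=\alpha\Delta s_i/s_i$ be the relative change of $s_i$ in a step. By (1), the new product is

$$w_+=w+\alpha r(w)+\alpha r(w)\beta-w\beta^2 .\tag{5}$$

The last term is never positive. If $s_i$ oscillates $K$ times with relative amplitude $a$ during $N$ steps, the accumulated loss is at least of order $a^2K^2/N$. While $w$ is well above the target, direction (2) repairs this loss only slowly, however large $q$ is.

#### 2.3.2. Second observation

A loss in a product displaces the corresponding variable. A constraint that opens and closes $K$ times can convert this displacement into a new oscillation, which is absent on the central path. If $N$ is much smaller than $K^2$, the new oscillation causes a comparable loss in a larger group of variables. Repeating this builds up an error of polynomial size.

### 2.4. A class of directions and step sizes

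A *large-update run* is a polygonal path of strictly feasible pairs that starts at $(e,e)$ and has the following form. Each step is a positive multiple of the direction (1), for a function $r$ that satisfies

$$-w\le r(w)\le-\frac w3,\qquad -2\le r'(w)\le0\qquad\text{for }\ \tfrac34\le w\le2 .\tag{6}$$

The function $r$ may change from step to step, and it is arbitrary outside $[\frac34,2]$. The run has *bounded overshoot* if $xs\le\max\{2,\frac14\log n\}e$ at all its points, including those between the iterates.

**Lemma 2.4.** *For $\theta\ge\frac12$, $q\ge1$ and any strictly feasible step sizes, the algorithm of Section 1.2 produces a large-update run. The run has bounded overshoot if every step satisfies at least one of the following conditions:*

*(a) $v_{\min}\ge1$;*

*(b) $\alpha\le v_{\min}^q$;*

*(c) $\alpha\Delta x\le x$ and $\alpha\Delta s\le s$.*

**Proof:** Every step has a target $\mu\le\frac12$. For $w\ge\frac34$, the number $\zeta=(w/\mu)^{-(q+1)/2}$ is at most $(2/3)^{(q+1)/2}$. Since $r(w)=(\zeta-1)w$ and $r'(w)=-1-\frac{q-1}2\zeta$, condition (6) follows.

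By the arithmetic-geometric mean inequality, a step of size $\alpha$ gives $v_+\le v+\frac\alpha2(v^{-q}-v)$. The same holds for every shorter step. Hence coordinates with $v_i\ge1$ do not increase along the step. The other coordinates stay at most $\frac32$ under (b), and at most 2 under (c). By induction, $xs\le2e$ throughout. $\square$

The default step size of [11] satisfies (b), by Lemma 3.1 and formula (32) of that paper. Condition (6) also admits the dynamic choice of $q$ proposed at the end of [11], and the directions of [1] with a target of at most $\frac12$.

## 3. Estimate of the curvature

The following lemma bounds $K$ without computing the central path. It requires a piecewise linear path that is central in all but a few coordinates. The comparison with straight segments is in the spirit of [3].

**Lemma 3.1.** *Let $D\ge1$, and let $S$ be a set of at most $D$ indices. Suppose that $(0,1]$ is a union of $R$ intervals, on each of which there is an affine family of feasible pairs $(x^\circ(\nu),s^\circ(\nu))$ with*

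$$x_i^\circ s_i^\circ=\nu\quad(i\notin S),\qquad \sum_{i\in S}x_i^\circ s_i^\circ\le D\nu .$$

*Then $K(\mu)=O(DR\log n+D\log\frac1\mu)$.*

**Proof:** Let $\nu$ lie in the interior $(\nu_1,\nu_2)$ of one of the intervals, and put $\delta=\min\{\nu-\nu_1,\nu_2-\nu\}\le\nu$. Write $(x,s)=(x(\nu),s(\nu))$ and $\chi=x^\circ/x+s^\circ/s$. The orthogonality of $x-x^\circ$ and $s-s^\circ$ gives

$$\sum_{i\in S}\chi_i+\sum_{i\notin S}(\chi_i-2)\le2D,\tag{7}$$

and all terms on the left are nonnegative. Put $\tilde p_x=\nu\,(x^\circ)'/x$ and $\tilde p_s=\nu\,(s^\circ)'/s$.

An affine function $f$ that is nonnegative on $(\nu_1,\nu_2)$ satisfies $|f'|\le f(\nu)/\delta$. Hence

$$\sum_{i\in S}\big(|\tilde p_{x,i}|+|\tilde p_{s,i}|\big)\le2D\nu/\delta .$$

For $i\notin S$, one of $x_i^\circ,s_i^\circ$ is constant and the other is proportional to $\nu$. So one of $\tilde p_{x,i},\tilde p_{s,i}$ vanishes, and the other, say $\xi_i$, satisfies $\xi_i+1/\xi_i=\chi_i$. By (7),

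$$\sum_{i\notin S}(\xi_i-1)^2=\sum_{i\notin S}\xi_i(\chi_i-2)\le2D(2D+2).$$

Consequently $\|e-\tilde p_x-\tilde p_s\|=O(D\nu/\delta)$. By (4), the same bound holds for $\|p_x-\tilde p_x\|$ and $\|p_s-\tilde p_s\|$. It therefore holds for the norm of $m=\min\{|p_x|,|p_s|\}$. Since $|p_xp_s|\le m+m^2$, we get

$$\kappa(\nu)=O(D\nu/\delta)=O(D)\Big(1+\frac1{\exp y_1-1}+\frac1{\exp y_2-1}\Big),$$

where $y_1=\log(\nu/\nu_1)$ and $y_2=\log(\nu_2/\nu)$. We also have $\kappa\le\sqrt n$. The lemma follows because $\int_0^\infty\min\{\sqrt n,(\exp y-1)^{-1}\}\,dy=O(\log n)$. $\square$

## 4. A family of problems

From here on, $\ell$ is a sufficiently large integer and $M=2^\ell$. We use two known devices. The first is the repetition of inequalities, as in [7]. The second is the approximation of a parabola by sawtooth functions [15], which is related to the polyhedral approximations of [5].

### 4.1. The sawtooth system

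The *sawtooth system* for $g=(g_0,\dots,g_\ell)$ consists of the $2\ell+2$ inequalities

$$0\le g_0\le1,\qquad g_i\ge2g_{i-1}-1,\qquad g_i\ge1-2g_{i-1}\qquad(1\le i\le\ell).$$

Its cost is the affine function

$$C(g)=\frac14+\sum_{i=1}^\ell4^{-i}(g_i-1).$$

For given $g_0$, the *tight solution* $g^\circ$ is defined by $g_0^\circ=g_0$ and $g_i^\circ=|2g_{i-1}^\circ-1|$. It is affine in $g_0$ between consecutive multiples of $1/M$. Its last coordinate is 1 at the even multiples and 0 at the odd multiples.

**Lemma 4.1.** *Every solution $g$ of the sawtooth system satisfies*

$$C(g)\ge C(g^\circ)+\frac{|g_\ell-g_\ell^\circ|}{M^2},\qquad 0\le C(g^\circ)-\Big(g_0-\frac12\Big)^2\le\frac1{4M^2},\qquad C(g^\circ)\le\frac14 .$$

**Proof:** Let $g^{(i)}$ agree with $g$ up to coordinate $i$ and be tight afterwards. Thus $g^{(0)}=g^\circ$ and $g^{(\ell)}=g$. Passing from $g^{(i-1)}$ to $g^{(i)}$ raises coordinate $i$ by some $\delta_i\ge0$, and changes each coordinate $k>i$ by at most $2^{k-i}\delta_i$. The cost therefore rises by at least

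$$4^{-i}\delta_i\Big(1-\sum_{k=i+1}^\ell2^{i-k}\Big)=M^{-2}\,2^{\ell-i}\delta_i ,$$

while the last coordinate changes by at most $2^{\ell-i}\delta_i$. Summing over $i$ gives the first inequality.

Next, $4g_{i-1}^\circ(1-g_{i-1}^\circ)=g_i^\circ(1-g_i^\circ)+(1-g_i^\circ)$. These identities telescope to

$$C(g^\circ)=\Big(g_0-\frac12\Big)^2+M^{-2}g_\ell^\circ(1-g_\ell^\circ).$$

The remaining claims follow because all $g_i^\circ$ lie in $[0,1]$. $\square$

### 4.2. Definition of the problems

Put

$$L=\ell^3M^4,\qquad j_0=\lceil3\log_2\ell\rceil,\qquad J=\{j_0,\dots,\ell\},\qquad t_j=0.99-\frac j{50\ell}.$$

Let $a_{j_0}=2^{j_0}$, and let $a_j=0$ for $j>j_0$.

The variables are two vectors $g,h\in\mathbb R^{\ell+1}$, a scalar $z$, and scalars $z_j,\omega_j,\rho_j$ for $j\in J$. We abbreviate

$$t=2g_0,\qquad u=2M\big(h_0-\tfrac12\big).$$

Problem $(P_\ell)$ is to minimize

$$Lt+2Lz+\ell^2M^4C(g)+2M^2C(h)+\sum_{j\in J}\big(4^jz_j+10M^2\omega_j+2^{j-2}\rho_j\big)$$

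subject to the following inequalities, where $j$ runs through $J$:

1. $t\ge0$, repeated $L$ times; $z\ge0$, repeated $2L$ times; and $z_j\ge0$, repeated $4^j$ times;
2. the sawtooth systems for $g$ and for $h$;
3. $\omega_j\ge g_\ell$, $\ \omega_j\ge100\ell(t-t_j)$, and $\rho_j\ge0$;
4. the *valve inequalities*

$$20M\omega_j+\rho_j+u+\sum_{i=j}^\ell2^i(z_i-z)-a_jz\ \ge\ 0 .\tag{8}$$

The variable $t$ acts as a clock. Valve $j$ is open at first, and opens and closes with $g_\ell$ once $t$ has dropped below $t_j$. When it closes, it reacts to the amounts by which $z_j,\dots,z_\ell$ have fallen below the reference variable $z$. The term $a_{j_0}z$ starts this process. The system for $h$ limits how much the valve multipliers can change in one step.

Let $x$ be the vector of all slacks, with repetitions. It is an injective affine function of the variables, so $(P_\ell)$ has the form $(P)$. The dual vector $s$ is the vector of multipliers of the inequalities. Groups 2–4 contain at most $9\ell$ inequalities, and

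$$n=(3+o(1))\,\ell^3M^4 .\tag{9}$$

A strictly feasible point is obtained with $g_i=h_i=\frac12$, $z=z_j=1$, and large $\omega_j,\rho_j$. All variables are nonnegative, and all except $h_0\in[0,1]$ have positive cost. Thus the level sets are bounded, and the central path exists.

Scaling to $x(1)=s(1)=e$ changes neither the products $xs$, nor $K$, nor the runs. We therefore work in the unscaled variables, where runs start at $(x(1),s(1))$.

For $t\in[0,2]$, let $g^\circ(t)$ be the tight solution with $g_0=t/2$, and put

$$\omega_j^\circ(t)=\max\{g_\ell^\circ(t),\ 100\ell(t-t_j)\}.$$

Every feasible point satisfies

$$\omega_j\ge\omega_j^\circ(t)-|g_\ell-g_\ell^\circ(t)|.\tag{10}$$

### 4.3. Curvature of the problems

**Proposition 4.2.** *For $(P_\ell)$ one has $K(\mu)=O(\ell^7M+\ell^6\log\frac1\mu)$.*

**Proof:** We construct the pairs required by Lemma 3.1, where $S$ consists of groups 2–4. Set all valve multipliers to zero. The dual constraints then separate into three independent parts.

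First, take $z=z_j=\nu$, with multiplier 1 on every copy of their sign constraints. Take $\rho_j=0$, with multiplier $2^{j-2}$.

Second, let $h^0$ and $h^1$ be the tight solutions with $u=0$ and $u=2^{j_0}$, and take $h=(1-\nu)h^0+\nu h^1$. Then (8) holds whenever $\omega_j\ge0$. As multipliers, take a fixed optimal dual solution for minimizing $2M^2C(h)$ over the sawtooth system. By Lemma 4.1, the minimum is $2M^2C(h^0)=0$. The products of this system therefore sum to

$$2M^2C(h)\le\nu(4^{j_0}+1)/2\le3\ell^6\nu .$$

Third, let $\phi(t)$ be the minimum of $\ell^2M^4C(g)+10M^2\sum_j\omega_j$ for fixed $t$, subject to the inequalities for $g$ and $\omega$ in groups 2 and 3. The function $\phi$ is convex. By Lemma 4.1 and (10), the minimum is attained at $(g^\circ(t),\omega^\circ(t))$.

This map has $O(M)$ affine pieces. Indeed, each affine piece of $g^\circ$ contains at most one further breakpoint of $\omega_j^\circ$, and such a breakpoint lies in $[t_j,t_j+\frac1{100\ell}]$. The slopes of $\phi$ are $O(\ell^2M^4)=o(L)$.

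Determine $t$, and the common multiplier $s_t$ of the $L$ copies of $t\ge0$, by

$$ts_t=\nu,\qquad L(s_t-1)\in\partial\phi(t).$$

As $\nu$ runs through $(0,1]$, the point $(t,s_t)$ runs along a staircase with $O(M)$ pieces. On each piece one coordinate is constant, and the other is proportional to $\nu$.

By linear programming duality, the subgradient condition provides multipliers complementary to $(g^\circ(t),\omega^\circ(t))$. We keep them constant on the pieces where $s_t$ is constant. On the other pieces we interpolate them linearly between the endpoints.

Lemma 3.1 now applies with $R=O(M)$ and $D=3\ell^6$. $\square$

## 5. Effect of the damped steps

Fix a large-update run with bounded overshoot for $(P_\ell)$. By (9), all products along the run are at most $\ell$. The products of groups 2–4 thus sum to at most $W=9\ell^2$.

### 5.1. Bounds for the multipliers

Copies of an inequality have equal multipliers at the start, and (1) preserves this. Denote the multipliers in group 1 by $s_t$, $s_z$ and $s_j$. Let $F_j>0$ be the multiplier of valve $j$, and put

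$$G_i=\sum_{j\le i}F_j,\qquad G=G_\ell .$$

The dual equation for $\rho_j$ says that $\rho_j\ge0$ has multiplier $2^{j-2}-F_j$. Together with the dual equations for $z_i$ and $z$, this gives

$$F_j<2^{j-2},\qquad G_i<2^{i-1},\qquad s_i=1-2^{-i}G_i\in(\tfrac12,1),\qquad 0<s_z-1\le\frac{3MG}{2L}\le M^{-2}.\tag{11}$$

The next two proofs compare the current point with another choice of the variables, which has slack vector $\hat x$. The objective values differ by $s^T(x-\hat x)$. The inequalities of groups 2 and 3 contribute at most $W$ to this sum, provided that the new choice satisfies them. We keep the contribution of the valves explicitly, so the new choice need not satisfy (8).

**Lemma 5.1.** *Along the run, $|u-G|\le5\ell$. Within any one step, $G$ changes by at most $20\ell$.*

**Proof:** Replace $h$ by the tight solution whose value of $u$ equals $G$. By Lemma 4.1, the comparison gives

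$$2M^2C(h)-\tfrac12G^2-\tfrac12\le W+G(u-G).$$

Put $E=2M^2C(h)-\frac12u^2$, which is nonnegative by the same lemma. The last inequality reads

$$E+\tfrac12(u-G)^2\le W+\tfrac12 .$$

This proves the first claim.

Along a step, $C(h)$ and $u$ are affine. If $u$ differs by $\delta$ between two points of the step, then $E\ge\delta^2/8$ at their midpoint. Hence $|\delta|\le10\ell$, and the second claim follows. $\square$

**Lemma 5.2.** *Along the run, $|\omega_j-\omega_j^\circ(t)|\le1/M$ for all $j\in J$, and $(1-s_t)(t-\hat t)\le1/\ell$ for all $\hat t\in[0,2]$.*

**Proof:** Replace $(g,\omega)$ by $(g^\circ(\hat t),\omega^\circ(\hat t))$. The numbers $\pi_j=10M^2-20MF_j$ lie in $[5M^2,10M^2]$, and the comparison gives

$$L(1-s_t)(t-\hat t)+\ell^2M^4\big(C(g)-C(g^\circ(\hat t))\big)+\sum_j\pi_j\big(\omega_j-\omega_j^\circ(\hat t)\big)\le W .$$

The second term is at least $-\frac14\ell^2M^4$, and the sum is at least $-2000\ell^2M^2$. This proves the second claim.

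Now take $\hat t=t$ and put $\eta=|g_\ell-g_\ell^\circ(t)|$. Lemma 4.1 and (10) yield

$$(\ell^2-10\ell)M^2\eta+5M^2\sum_j\big(\omega_j-\omega_j^\circ(t)+\eta\big)\le W,$$

where every term is nonnegative. Thus $|\omega_j-\omega_j^\circ(t)|\le2\ell^2/M^2\le1/M$. $\square$

### 5.2. Accumulation of the losses

We parametrize the run by the *time* $T$, the sum of the step sizes used so far. At a time inside a step, we regard the part already traversed as a shorter step.

Define a scalar reference value $\bar w$ by $\bar w=1$ at the start and $\bar w_+=\bar w+\alpha r(\bar w)$ in each step. By (6),

$$\tfrac56\le\bar w\le1\quad\text{for }T\le\tfrac16,\qquad\quad \bar w\le1-\tfrac5{108}<0.955\quad\text{at }T=\tfrac16 .\tag{12}$$

The *deficit* of a product $w$ is $d=\bar w-w$.

**Lemma 5.3.** *Let $T\le\frac16$. Suppose that a product $w$ lies in $[\frac34,2]$ at the start of every step before time $T$. Let $\beta_k$ be the relative change of its multiplier in step $k$. Then, at time $T$,*

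$$\frac12\sum_k\beta_k^2-\max_k|\beta_k|\ \le\ d\ \le\ 2\sum_k\beta_k^2+\max_k|\beta_k| .$$

**Proof:** By (5), (6) and the mean value theorem,

$$d_+=\lambda d+w\beta^2-\alpha r(w)\beta,\qquad 1-2\alpha\le\lambda\le1 .$$

Initially $d=0$. Any product of consecutive factors $\lambda$ lies in $[\frac23,1]$, and the numbers $\alpha|r(w)|$ sum to at most $\frac13$. Solving the recursion gives both bounds. $\square$

For the rest of this section we make the following assumption, which will lead to a contradiction:

$$\text{the run has }N\le M^2/\ell^5\text{ steps and ends with }x^Ts\le n/2.\tag{13}$$

**Lemma 5.4.** *Under (13), the run lasts beyond time $\frac16$. On the time interval $[0,\frac16]$ the following hold:*

*(a) $|z-\bar w|\le5M^{-2}$;*

*(b) $F_j\le\ell/M$ whenever $\omega_j\ge\frac12$;*

*(c) $t$ starts above $0.99$ and reaches $0.96$.*

**Proof:** For the product $zs_z$, (11) gives $|\beta_k|\le M^{-2}$. By Lemma 5.3 and induction over the steps, its deficit satisfies $|d|\le2NM^{-4}+M^{-2}\le3M^{-2}$. This implies (a). It also shows that $x^Ts\ge2L(\frac56-o(1))>n/2$ up to time $\frac16$, so the run cannot have ended.

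If $\omega_j\ge\frac12$, the slack in (8) is at least $10M-M-3Mz\ge3M$. Since its product with $F_j$ is at most $\ell$, (b) follows.

At the start, $s_t=1/t$. Lemma 5.2 with $\hat t=1$ gives $(t-1)^2\le2/\ell$, so $t>0.99$.

Suppose that $t>0.96$ throughout $[0,\frac16]$. As long as $t\le\frac32$, Lemma 5.2 with $\hat t=t\pm\frac12$ gives $|s_t-1|\le2/\ell$. Lemma 5.3 then applies to $ts_t$ with $|\beta_k|\le5/\ell$, and gives $t\le\bar w+O(1/\ell)$. By continuity, $t$ never reaches $\frac32$. But then (12) gives $t<0.96$ at time $\frac16$, a contradiction. $\square$

Let $Q(T)$ be the sum of the squared increments of $G$ over the steps up to time $T$. This function is nondecreasing. Put $t_j'=t_j-\frac1{100\ell}$, and let $T_j$ be the first time at which $t=t_j'$. By Lemma 5.4(c), these times exist, increase with $j$, and are at most $\frac16$.

The next lemma makes the second observation of Section 2.3 precise.

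**Lemma 5.5.** *Under (13), $Q(T_j)\ge4^j/200$ for every $j\in J$.*

**Proof:** Suppose not, and let $j$ be the first index for which the claim fails. We consider only times $T\le T_j$, so $Q<4^j/200$. Recall that $2^j\ge\ell^3$.

*The deficits.* For $k>j$ we have $\omega_k\ge100\ell(t_j'-t_k)\ge1$. Lemma 5.4(b) therefore gives

$$0\le G-G_i\le\ell^2/M\qquad(i\ge j).$$

Let $Q_i$ be defined for $G_i$ as $Q$ is for $G$. Since $\sqrt N\ell^2/M\le1$, we have $|\sqrt{Q_i}-\sqrt Q|\le1$. By Lemma 5.1, every increment of $G_i$ has absolute value at most $21\ell$.

Let $d_i$ be the deficit of $w_i=z_is_i$, for $i\ge j$. By (11), the relative changes of $s_i$ satisfy

$$4^{-i}Q_i\le\sum_k\beta_k^2\le4^{1-i}Q_i,\qquad |\beta_k|\le42\ell\,2^{-i}.$$

Whenever Lemma 5.3 applies to $w_i$, it gives $|d_i|\le\frac8{200}+o(1)<\frac1{12}$, and hence $w_i\in[\frac34,2]$. By induction over the steps, it applies up to time $T_j$. Its lower bound gives

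$$2^id_i\ge2^{-i-1}Q_i-42\ell\qquad(i\ge j).$$

From the first time at which $t=t_j$, and until $T_j$, it follows that

$$\sum_{i=j}^\ell2^id_i+a_jz\ \ge\ \frac{2^j}{2000}.\tag{14}$$

Indeed, the terms $42\ell$ sum to $O(\ell^2)=o(2^j)$. If $j=j_0$, then $a_jz\ge\frac34\,2^j$. If $j>j_0$, the time $T_{j-1}$ has passed. Then $Q\ge4^j/800$, and hence $2^{-j-1}Q_j\ge(\frac1{1600}-o(1))2^j$.

*The oscillation of $G$.* Consider the multiples of $2/M$ in $[t_j',t_j]$, and for each of them the first time at which $t$ takes this value. There are $\Omega(M/\ell)$ such times, and (14) holds at each. At these times, $g_\ell^\circ(t)$ is alternately 1 and 0.

If $g_\ell^\circ(t)=1$, then all $\omega_k\ge\frac12$ by Lemma 5.2. Hence $G\le\ell^2/M$.

If $g_\ell^\circ(t)=0$, we claim that $G=\Omega(2^j/\ell)$. We may assume that $G\le2^{j-3}$. Then $\rho_j\le\ell/2^{j-3}\le1$. Lemmas 5.1 and 5.2 give $u\le G+5\ell$ and $20M\omega_j\le20$. By (11) and Lemma 5.4(a),

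$$2^i(z_i-z)=\frac{w_iG_i}{s_i}-2^id_i+2^i(\bar w-z)\le4G-2^id_i+\frac{5\cdot2^i}{M^2}.$$

Substituting these bounds in (8) and using (14), we obtain

$$(4\ell+1)\,G\ \ge\ \frac{2^j}{2000}-O(\ell),$$

which proves the claim.

*Conclusion.* The total variation of $G$ up to time $T_j$ is thus $\Omega(2^jM/\ell^2)$. Since $G$ is affine on each step, the Cauchy–Schwarz inequality and (13) give

$$Q(T_j)=\Omega\Big(\frac{4^jM^2}{\ell^4N}\Big)=\Omega(\ell\,4^j).$$

For large $\ell$ this contradicts the choice of $j$. $\square$

## 6. The complexity bounds

We can now state the lower bound.

**Theorem 6.1.** *For every sufficiently large $\ell$, problem $(P_\ell)$ has the following properties, where $n$ is given by (9).*

*(i) One has $K(\mu)=O(n^{1/4}\log^7n+\log^6n\,\log\frac1\mu)$. For $0<\varepsilon\le1$, the predictor-corrector method reaches $x^Ts\le\varepsilon$ in*

$$O\Big(n^{1/4}\log^7n+\log^6n\,\log\frac n\varepsilon\Big)$$

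*iterations.*

*(ii) Every large-update run with bounded overshoot that reaches $x^Ts\le n/2$ has more than*

$$\frac{\sqrt n}{\log^7n}$$

*steps. In particular, this holds for the algorithm of Section 1.2 with any $q\ge1$, any $\theta\ge\frac12$, any threshold, and any step sizes with bounded overshoot.*

**Proof:** Part (i) follows from Propositions 4.2 and 2.3, together with (9).

For part (ii), suppose that (13) holds. Lemmas 5.5 and 5.1 give

$$\frac{M^2}{200}\le Q(T_\ell)\le400\,\ell^2N\le\frac{400M^2}{\ell^3},$$

which is false for large $\ell$. Hence $N>M^2/\ell^5$. By (9), this number is $\Theta(\sqrt n/\log^{13/2}n)$. $\square$

Thus $\tilde\Omega(K^2)$ steps may be necessary. To see that about this many always suffice, we choose steps so short that all linearization errors together remain small. In the $k$-th step, counted over the whole run, take

$$\alpha_k=\frac{\eta_k}{\sqrt{1+\|\Delta_x\Delta_s\|}},\qquad \eta_k=\frac1{10\,q\sqrt k\,\log(k+1)} .\tag{15}$$

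This rule requires no knowledge of $K$.

**Theorem 6.2.** *Let $q\ge1$ and $1\le\tau\le n$, and let $\theta\in(0,1)$ be fixed. On every problem, the algorithm of Section 1.2 with the step sizes (15) stays strictly feasible and satisfies $xs\le\frac54e$ along its trajectory. If it takes $N\ge1$ steps, then*

$$\frac N{\log^2(N+1)}=O\big(q^2K^2\log^2(qn)\big).$$

*Here $K=K(\mu)$ for the final value of $\mu$, and the constant depends only on $\theta$.*

**Proof:** Define $\bar w$ as in Section 5.2, and put $\delta=\|xs/\bar w-e\|$. For $w\ge(1-\frac1{4q})\mu$ we have

$$(w/\mu)^{-\frac{q+1}2}\le\tfrac43,\qquad 1\le-r'(w)\le q .\tag{16}$$

Since $r(\mu)=0$ and $\alpha_k\le\frac1{6q}$, we always have $\bar w\ge\mu$. Moreover, step $k$ multiplies $\bar w-\mu$ by at most $1-\alpha_k$.

*Proximity.* We show by induction that $\delta\le\frac1{4q}$. By (16), step $k$ multiplies each coordinate of $xs-\bar we$ by a factor in $[0,1-\alpha_k]$, and then adds the vector $\alpha_k^2\,xs\,\Delta_x\Delta_s$. Since $\bar w_+\ge(1-\alpha_k)\bar w$, we get

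$$\delta_+\le\delta+2\eta_k^2 .$$

The induction closes because $\sum_k1/(k\log^2(k+1))<4$. The same estimate holds for all shorter steps. This proves strict feasibility and the bound $xs\le\frac54e$.

*Progress in one step.* Put $\gamma=-r(\bar w)/\bar w\in[0,1]$, so that $\bar w_+=(1-\alpha_k\gamma)\bar w$. By (16), the derivative of $r(w)/w$ has absolute value at most $2q/\bar w$ between $\bar w$ and any product $x_is_i$. Hence $\|\Delta_x+\Delta_s+\gamma e\|\le1$.

Lemma 2.2 now gives $\eta_k=O(\alpha_k+\alpha_k\gamma\kappa(\bar w))$. Since also $\eta_k\le1$, Lemma 2.1 yields

$$\eta_k=O\Big(\alpha_k+\int_{\bar w_+}^{\bar w}\kappa(\nu)\,\frac{d\nu}\nu\Big).\tag{17}$$

The integrals in (17) sum to at most $K$.

*The sum of the step sizes.* Before an update of $\mu$ we have $\Psi(v)<n$. Since $\psi(t)\ge\frac12(t-1)^2$, this gives $v_{\min}=O(1)$. Thus $\bar w/\mu=O(1)$, both before and after the update.

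Once the step sizes in an outer iteration sum to a suitable $O(\log(qn))$, we therefore have $\bar w/\mu-1\le\frac1{4qn}$. Then $\|v-e\|\le\frac3{5q}$. By (16), $\psi''\le3q$ between 1 and each $v_i$. Hence $\Psi(v)<1$, and the outer iteration ends.

There are $O(K)$ outer iterations, because $\kappa\ge1$. Consequently $\sum_k\alpha_k=O(K\log(qn))$. Summing (17) over the first $N$ steps, we arrive at

$$\frac{\sqrt N}{10\,q\log(N+1)}\le\sum_{k=1}^N\eta_k=O(K\log(qn)).$$

This shows that the algorithm terminates, and gives the stated bound. $\square$

## 7. Concluding remarks

Fix $\theta\ge\frac12$, and let $q=O(\log n)$ and $1\le\tau\le n$. With the best step sizes of bounded overshoot, the worst case of the algorithm in terms of $K$ is $K^2$, up to logarithmic factors. The polynomial barrier lowers the bound in terms of $n$, but it leaves this exponent unchanged. For $q=\frac12\log n$, the factor $\sqrt n$ in the bound of [11] is already attained, up to logarithms, on problems whose curvature integral is only $\tilde O(n^{1/4})$.

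The guiding idea of [11] is to keep $v_{\min}$ large. By Lemma 2.4(a), our lower bound would apply even to a run with $v_{\min}\ge1$ throughout. The losses that drive the proof occur in products that lie well above the target. A centering step at the current duality gap removes such losses, and this is the step that condition (6) excludes.

The results have limits. The constants in the construction are very large, so Theorem 6.1 says nothing about problems of practical size. The theorem assumes one common positive step size for $x$ and $s$. It also assumes bounded overshoot, which an exact line search on $\Psi$ need not satisfy, because one long step can turn a very small product into a very large one. Whether such steps can beat the bound $K^2$ remains open.
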